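# Hierarchical Sampling That Competes on Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many labels one cluster-based active learner needs in order to match, on every data set, the best learner for that data set. If the best learner reaches error $\epsilon$ with $t$ labels, then error $2\epsilon$ costs about $\min\{t^2,\,t/\sqrt\epsilon\}$.

## 1. Introduction

A hierarchical clustering can make a data set cheap to label. One samples a cluster, splits it if the labels disagree, and labels it wholesale if they do not. Dasgupta and Hsu (2008) turned this idea into a consistent learner and asked how many queries it saves. Their theorem concerns random sampling, for which the error falls as the inverse of the number of labels. For active sampling they worked out one idealized example, in which it falls as the inverse square. They also noted that neglecting the clusters that look pure would give exponential decay on that example, but would be unsafe on others.

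**The price of caution.** We ask how much a learner must pay to be safe everywhere. Fix a data set, with no assumption on its labels, and let a *rival* learner be designed specially for it. On a complete binary tree, the rival may be any algorithm that uses only the hierarchy, even one that knows the labeled tree up to the order of siblings. On a general tree, it may be any sampler that splits a cluster only after seeing two different labels in it. Suppose the rival makes $t$ queries and has expected error at most $\eta$. How many queries does a learner that knows nothing about the labels need in order to come within $\epsilon$ of the rival?

**Our results.** For complete trees the answer is, up to logarithmic factors,

$$\Lambda \;=\; t\rho^2+t\cdot\min\Big\{\frac1{\sqrt\epsilon},\ t\rho\Big\},\qquad \rho=1+\frac\eta\epsilon. \tag{1}$$

Theorem 1 gives an efficient algorithm with this label complexity. It applies to every tree, at a cost polynomial in the depth. Theorem 3 shows that each term of (1) is necessary. There are three main consequences.

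- *Exponential savings are obtained whenever they are available.* On a complete tree, if any rival reaches error $\epsilon$ with $\mathrm{polylog}(1/\epsilon)$ labels, then our learner reaches error $2\epsilon$ with $\mathrm{polylog}(1/\epsilon)$ labels.
- *The inverse-square rate is general.* Once the budget $b$ exceeds $t$ by logarithmic factors, our excess error over the rival is $\tilde O(\eta\sqrt{t/b}+(t/b)^2)$ on every data set.
- *The right hierarchy need not be known.* Given $K$ candidate trees and $\eta\le\epsilon$, competing with all rivals on all of them takes $\tilde\Theta(\min\{K\Lambda,\ \Lambda+\log(2K)/\epsilon\})$ labels (Theorems 2 and 4).

**Earlier work.** Top-down samplers have been analyzed under smoothness conditions (Urner et al., 2013; Kpotufe et al., 2015) and in terms of the size of a nearly pure pruning (Busa-Fekete et al., 2026). Dasgupta and Freund (2023) give assumption-free upper bounds for overlapping regions. None of these works compares its learner with the best one for the data at hand.

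General bounds can be put on our scale, because every rival is matched by a pruning with $\tilde O(t)$ nodes (Lemma 1). The theorem of Dasgupta and Hsu then gives error $O(\eta+\epsilon)$ with $\tilde O(t/\epsilon)$ labels. The agnostic bound of Hanneke (2025) gives error $\eta+\epsilon$ with $\tilde O(t\rho^2+t/\epsilon)$ labels. Equation (1) replaces the term $t/\epsilon$ by the optimal one. Price and Zhou (2023) compete with the optimal algorithm for a hypothesis class, but measure that algorithm on its worst labeling.

Comparing against an algorithm that knows the input up to symmetry is an idea we borrow from computational geometry (Afshani et al., 2017), distribution learning (Valiant & Valiant, 2016) and query complexity (Grossman et al., 2020). As in Balcan et al. (2010), learners are not required to certify their accuracy.

## 2. Active Learning and Hidden Clusters

Follow a path of length about $\log(1/\epsilon)$ down a complete tree, and let the subtrees hanging off it be pure. If their labels alternate, we have the idealized example of Dasgupta and Hsu. Four queries per level suffice to follow the path, so the data can be labeled with $O(\log(1/\epsilon))$ queries.

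Now label all those subtrees 0, and label the last node of the path 1. This node is a needle in a haystack, and finding it takes $\Omega(1/\epsilon)$ queries, as for the intervals of Dasgupta (2005). The two labelings have the same good pruning. So neither the size of a pruning nor the weights of its clusters determine what a data set costs.

The quantity that matters can be seen informally. Suppose a cluster has weight $w$, and its minority points have weight $\mu$. It takes about $w/\mu$ queries to see one of them, and the reward is at most $\mu$. The return per query is therefore at most about $\mu^2/w$. We will prove that this holds for every rival, however it chooses its queries. Our learner abandons a cluster once no rival could profit from it.

A rival still has one advantage: it knows which pure-looking clusters are worth searching. Take $t$ equal clusters, of which $t/z$ hide a minority of relative size $1/z$. The rival spends $z$ queries on each of these and removes error $1/z^2$. Everyone else must spend $z$ queries on all $t$ clusters. Setting $z=\min\{t,1/\sqrt\epsilon\}$ suggests the second term of (1). The upper bound will show that no data set, with any number of levels, gives the rival a greater advantage than (1) allows.

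## 3. A Sampler That Competes with Every Rival

### 3.1. Preliminary Definitions

**Data and trees.** The data set $X$ has $n$ points with arbitrary hidden labels $f:X\to\{1,\dots,k\}$. The weight of $A\subseteq X$ is $w(A)=|A|/n$. The error of a labeling $h$ on $A$ is $w\{x\in A:h(x)\ne f(x)\}$, and its error on $X$ is written $\mathrm{err}(h)$.

The hierarchy is a binary tree $T$ whose leaves are the points of $X$. We identify a node $v$ with the set of points below it and write $w_v=w(v)$. A *pruning* is a set of nodes that partitions $X$. The *minority weight* of $v$ is
$$\mu_v=\min_l\ w\{x\in v:f(x)\ne l\}.$$

**Rivals.** A *rival with budget $t$* is a randomized procedure that makes at most $t$ queries, whatever the answers, and then labels $X$. It may be designed with full knowledge of $T$ and $f$. It is of one of two kinds.

- *Shuffled.* Here $T$ is complete. Before the run, the children of each internal node are swapped with probability $1/2$, independently. The rival addresses points by their positions in the shuffled tree, and is otherwise unrestricted.
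- *Evidence-based.* Here $T$ is arbitrary. The rival keeps a pruning, initially the root. Each query is a uniformly random point of a current cluster of its choice. It may split a cluster once two different labels have been observed in it. At the end it assigns one label to each cluster.

The first kind includes every algorithm that sees only the tree and ignores the order of siblings. The second includes the sampler of Dasgupta and Hsu, with any selection rule, if ties are broken against splitting.

For a given rival $\mathcal R$, let $e(A)$ be its expected error on $A$, and let $q(A)$ be its expected number of queries in $A$. Both are additive in $A$, and $q(X)\le t$. We write $\mathrm{err}(\mathcal R)=e(X)$.

**Effective depth.** Let $\lambda=\epsilon/t$, and call a node *heavy* if $w_v\ge\lambda$. Let $d$ be the largest number of heavy nodes on a root-to-leaf path. For a complete tree, $d\le1+\log_2(t/\epsilon)$.

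Let $H$ be the set of labelings that are constant on the clusters of some pruning with at most $td+1$ nodes. Counting binary trees gives $|H|\le(4k)^{td+1}$. The notation $\tilde O$ hides powers of $d$ and of $\log(kt/\epsilon\delta)$, where $\delta$ is the failure probability.

### 3.2. The Algorithm

Assume $\epsilon\le1/64$. Table 1 lists the parameters. They satisfy $1\le S\le\log_2(1/\epsilon)$ and $\theta_{S-1}<16\lambda$, and $\kappa_s\ge8$ for all $s<S$.

*Table 1. Quantities used by the algorithm and its analysis.*

| Symbol | Value | Role |
|---|---|---|
| $\kappa$ | $\min\{1/\sqrt\epsilon,\ 36t\rho\}$ | degree of caution |
| $\theta_s$ | $2^{-s}/(t\kappa)$ | splitting threshold in stage $s$ |
| $S$ | number of $s\ge0$ with $\theta_s\ge8\lambda$ | index of the final stage |
| $\kappa_s$ | $\min\{\kappa,\ \theta_s/\lambda\}$ | caution in stage $s$ |
| $L$ | $6\ln(8(S+1)kd/(\lambda\delta))$ | confidence factor |
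| $W_s$, $s<S$ | $26dt(\kappa+\rho)\theta_s$ | bound on the active weight |
| $W_S$ | $3400\,d\rho\epsilon$ | final bound on the active weight |
| $N_s$, $s<S$ | $\lceil L/\theta_s\rceil$ | unlabeled draws |
| $N_S$ | $\lceil 3W_S\epsilon^{-2}((td+1)\ln(4k)+\ln(8/\delta))\rceil$ | final unlabeled draws |

**Algorithm 1** (Cautious hierarchical sampling)

Initially the root is the only active cluster. Let $A_s$ be the union of the active clusters at the start of stage $s$.

For $s=0,\dots,S-1$:

1. Draw $N_s$ independent uniform points from $X$, and query those that lie in $A_s$.
2. For $v\subseteq A_s$, let $\hat\mu_{v,l}$ be the fraction of the $N_s$ draws that lie in $v$ and have a label other than $l$.
3. While some active $v$ has $\min_l\hat\mu_{v,l}\ge\theta_s$, replace it by its children.
4. Retire each active $v$ with $w_v\ge\kappa_s\theta_s$, giving it the label $l$ that minimizes $\hat\mu_{v,l}$.

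In the final stage, draw $N_S$ points from $X$ and query those in $A_S$. Label $A_S$ by the member of $H$ with the fewest mistakes on them.

The last step is a dynamic program over the tree, so the algorithm runs in polynomial time. When $\kappa_s=\theta_s/\lambda$, step 4 retires a pure-looking cluster once a stage gives it about $L\sqrt{w_v/\lambda}$ samples. Square-root allocation is already implicit in the active rule of Dasgupta and Hsu, which picks a pure cluster in proportion to its weight divided by its sample count.

### 3.3. Sampling from One Tree

**Theorem 1** *Pick any $t\ge1$, $\eta\ge0$ and $\epsilon,\delta\in(0,1)$. Run Algorithm 1 with accuracy $\epsilon/64$, and let $d$ be the corresponding effective depth. Let $T$ and $f$ be arbitrary, and let $\mathcal R$ be any rival with budget $t$ and $\mathrm{err}(\mathcal R)\le\eta$. With probability at least $1-\delta$, the output has error at most $\mathrm{err}(\mathcal R)+\epsilon$, and the number of queries is*
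$$O\Big(\Lambda\, d^3\log^2\frac{2kdt}{\epsilon\delta}\Big).$$

The bound does not involve $n$. In the lemmas below, $\epsilon\le1/64$ denotes the accuracy passed to the algorithm. We begin with the only two facts about rivals that we need.

**Lemma 1** *Every rival with budget $t$ has the following properties.*

*(a) For every node $v$,*
$$\mu_v\le e(v)+6\,q(v)\,\frac{\mu_v^2}{w_v}.$$

*(b) For every $A\subseteq X$, some $g\in H$ has error at most $e(A)+\epsilon$ on $A$.*

*Proof.* (a) Fix a most frequent label $l$ in $v$. Let $M$ be the set of points of $v$ with other labels, and let $p=\mu_v/w_v$. We may assume $p>0$.

Take an evidence-based rival. Until $v$ is split, a query that lands in $v$ is uniform on $v$, given the past. So the expected number of queries in $M$ before $v$ is split is at most $p\,q(v)$. At least one such query is needed to split $v$. If $v$ is never split, the error on it is at least $\mu_v$. Hence $e(v)\ge\mu_v(1-p\,q(v))$.

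Now take a shuffled rival. Condition on its coins and on all swaps outside the subtree of $v$. This fixes the set of positions occupied by $v$, and each of them holds a uniformly random point of $v$.

Consider the *blank run*, in which every query to these positions is answered with $l$. It is determined by the conditioning. Say it makes $N$ such queries, and outputs a label other than $l$ on a set $U$ of these positions. The real run agrees with the blank run until a query hits $M$. So the number $Y$ of real queries in $v$ satisfies
$$\mathbb E\,Y\ \ge\ \sum_{i=0}^{N-1}\max\{0,1-ip\}\ \ge\ \tfrac12\min\{N,1/p\}.$$

It suffices to show that the conditional expected error on $v$ is at least $\mu_v(1-6p\,\mathbb EY)$. There are three cases.

- If $Np\ge1/3$, this quantity is not positive.
- If $N=0$, the output does not depend on the swaps inside $v$. Each position is then wrong with probability at least $p$, so the expected error is at least $\mu_v$.
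- Otherwise $p\le Np<1/3$. With probability at least $1-Np$ no query hits $M$, and then the error is at least $\mu_v+w(U)-2w(M\cap U)$. Since $\mathbb E\,w(M\cap U)=p\,w(U)$, the expected error is at least
$$(1-Np)(\mu_v+w(U))-2p\,w(U)\ \ge\ (1-Np)\mu_v\ \ge\ (1-6p\,\mathbb EY)\mu_v.$$

Averaging over the conditioning proves (a).

(b) Given a run, let $P$ be the pruning obtained by splitting every internal node that contains a queried point. An evidence-based rival's output is constant on the clusters of $P$.

For a shuffled rival, reveal the swap at a node only when a query passes through it. At the end, the swaps inside each unqueried cluster $v\in P$ are still uniform. Each point of $v$ therefore receives the output label of a uniformly random position of $v$. So the conditional expected error on $A\cap v$ is an average of the errors of constant labels. The other clusters of $P$ are single points.

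In both cases, there is a run and a labeling constant on the clusters of its $P$ whose error on $A$ is at most $e(A)$. Collapse each maximal non-heavy node that contains a query into one cluster. There are at most $t$ such nodes, so the error grows by at most $t\lambda=\epsilon$. At most $td$ splits remain. ∎

Part (a) gives a lower bound for each individual data set. For any pruning $P$, every rival has error at least $\sum_{v\in P}\mu_v-6t\max_{v\in P}\mu_v^2/w_v$.

For use in Section 3.4, we analyze the algorithm with slightly wrong answers. In stage $s$, queries are answered according to a labeling $f_s$. This may depend on the past, but is fixed before the draws of that stage. Let
$$C_s=\{x\in A_s:f_s(x)\ne f(x)\}.$$
In Theorem 1 these sets are empty.

Call an estimate $\hat p$ of $p$ *accurate at threshold $\theta$* if $\hat p\ge\theta$ implies $p>\theta/2$, and $\hat p<\theta$ implies $p<2\theta$. By Chernoff's bounds, a frequency computed from $N$ draws is accurate with probability at least $1-e^{-N\theta/6}$.

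**Lemma 2** *With probability at least $1-\delta$, all of the following hold.*

*(a) Let $s<S$, and let $v\subseteq A_s$ be heavy or the child of a heavy node. For each $l$, the estimate $\hat\mu_{v,l}$ of $w\{x\in v:f_s(x)\ne l\}$ is accurate at threshold $\theta_s$.*

*(b) If $w(A_S)\le W_S$, then for each $g\in H$ the frequency of $\{x\in A_S:g(x)\ne f_S(x)\}$ among the final draws is within $\epsilon$ of its weight.*

*(c) In each stage $s$, at most $2N_sw(A_s)+L$ draws lie in $A_s$.*

*Proof.* Condition on the past at each stage. There are at most $d/\lambda$ heavy nodes, so (a) and (c) comprise at most $4(S+1)kd/\lambda$ events. Each fails with probability at most $e^{-L/6}$, for a total of $\delta/2$. By Bernstein's inequality, (b) fails with probability at most $2|H|\exp(-N_S\epsilon^2/(3W_S))\le\delta/4$. ∎

From now on we assume these events, and fix a rival with $\mathrm{err}(\mathcal R)\le\eta$. By (a) and induction, a node split in stage $s$ has weight above $\theta_s/2$ and is therefore heavy. So (a) covers every cluster that the algorithm examines.

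Next we show that the active set shrinks as fast as the number of draws grows.

**Lemma 3** *Let $s\le S$. If $w(C_0\cup\dots\cup C_{s-1})\le\epsilon$, then $w(A_s)\le W_s$.*

*Proof.* For $s=0$ this holds because $t\kappa\theta_0=1$. For $s\ge1$, write $\theta=\theta_{s-1}$ and $c(v)=w(v\cap(C_0\cup\dots\cup C_{s-1}))$.

Let $v$ be a node split before stage $s$. Applying Lemma 2(a) to its most frequent true label gives $\mu_v+c(v)>\theta/2$. If $q(v)<1/12$, then Lemma 1(a) and $\mu_v\le w_v$ give $\mu_v\le2e(v)$. Thus
$$q(v)\ge1/12\qquad\text{or}\qquad 2e(v)+c(v)>\theta/2.$$
Each point lies in at most $d$ heavy nodes. So at most $12dt$ split nodes are of the first type, and at most $4d\rho\epsilon/\theta$ are of the second.

The number of clusters is one more than the number of splits, and each cluster still active has weight below $\kappa_{s-1}\theta$. Hence
$$w(A_s)\le13dt\,\kappa_{s-1}\theta+4d\rho\epsilon\,\kappa_{s-1}.$$
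For $s<S$, use $\kappa_{s-1}\le\kappa$ in the first term and $\kappa_{s-1}\le t\theta/\epsilon$ in the second, together with $\theta=2\theta_s$. For $s=S$, use $\theta<16\epsilon/t$ and $\kappa_{S-1}<16$. ∎

It remains to check that the rival gains little from the clusters we retire.

**Lemma 4** *Let $s\le S$. If $w(C_0\cup\dots\cup C_{s-1})\le\epsilon$, then the error on $X\setminus A_s$ is at most $e(X\setminus A_s)+58\epsilon$. If $w(C_0\cup\dots\cup C_S)\le\epsilon$, then the output has error at most $\mathrm{err}(\mathcal R)+63\epsilon$.*

*Proof.* Define $c$ as above. Let $v$ be retired with label $l$ in a stage $j<s$, and put $\mu'=w\{x\in v:f_j(x)\ne l\}$. By Lemma 2(a), $\mu'<2\theta_j\le w_v/4$. So $l$ is the majority label of $f_j$ on $v$, and $\mu'\le\mu_v+c(v)$. The true error on $v$ is at most $\mu'+c(v)$.

If $c(v)\ge\theta_j$, this error is at most $3c(v)$. Otherwise $\mu_v\le\mu'+c(v)\le3\theta_j$, and by Lemma 1(a) the error is at most
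$$\mu_v+2c(v)\ \le\ e(v)+2c(v)+\Gamma_v,\qquad \Gamma_v=6q(v)\mu_v^2/w_v.$$
We bound $\Gamma_v$ using $w_v\ge\kappa_j\theta_j$.

- If $\kappa_j=\theta_j/\lambda$, then $\mu_v^2/w_v\le9\lambda$, so $\Gamma_v\le54\lambda q(v)$. These terms sum to at most $54\epsilon$.
- Otherwise $\kappa_j=\kappa<\theta_j/\lambda\le1/(\kappa\epsilon)$. Then $\kappa<1/\sqrt\epsilon$, so $\kappa=36t\rho$. Since $\mu_v/w_v\le3/\kappa$ and $q(v)\le t$, we get $\Gamma_v\le\mu_v/(2\rho)$. Lemma 1(a) now gives $\mu_v\le2e(v)$, so $\Gamma_v\le e(v)/\rho$. These terms sum to at most $\eta/\rho\le\epsilon$.

The terms in $c(v)$ sum to at most $3\epsilon$. This proves the first claim.

For the second claim, Lemma 1(b) provides $g\in H$ with error at most $e(A_S)+\epsilon$ on $A_S$. By Lemmas 3 and 2(b), the empirical minimizer has error at most $2\epsilon+2w(C_S)\le4\epsilon$ more than $g$ on $A_S$. Adding the first claim with $s=S$ completes the proof. ∎

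**Proof of Theorem 1.** The error bound follows from Lemma 4, applied with accuracy $\epsilon/64$. By Lemmas 2(c) and 3, stage $s$ makes at most $2N_sW_s+L$ queries. From Table 1,
$$N_sW_s=O\big(Ldt(\kappa+\rho)\big)\ \text{ for }s<S,\qquad N_SW_S=O\Big(d^2\rho^2\Big(td\log(2k)+\log\frac2\delta\Big)\Big).$$
Both $t(\kappa+\rho)$ and $t\rho^2$ are $O(\Lambda)$, and rescaling $\epsilon$ changes $\Lambda$ by a constant factor. Summing over the stages gives the bound. ∎

### 3.4. Sampling from Many Trees

In the text experiments of Dasgupta and Hsu, the usefulness of the hierarchy depended heavily on how the documents were represented. Suppose then that we have $K$ trees on $X$, each of effective depth at most $d$. Queries chosen for one tree are biased from the viewpoint of another, but they can still be shared.

**Theorem 2** *Suppose a rival $\mathcal R$ on one of the $K$ trees has budget $t$ and $\mathrm{err}(\mathcal R)\le\eta$. With probability at least $1-\delta$, a learner that is not told which tree this is can reach error $\mathrm{err}(\mathcal R)+\epsilon$ using*
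$$\tilde O\Big(\min\Big\{K\Lambda,\ \ \rho\Big(\Lambda+\frac{\log(2K)}\epsilon\Big)\Big\}\Big)\ \text{ queries.}$$

*Proof.* We obtain excess error $64\epsilon$ with failure probability $O(\delta)$, and then rescale. Run one copy of Algorithm 1 on each tree, all with the same parameters. Call the copy on the rival's tree *good*. Let $E=63\rho\epsilon$, which is at least $\eta+63\epsilon$.

*The first bound.* Run the copies separately, stopping any that exceeds the query bound of Theorem 1. Then hold a knockout tournament among their outputs.

In a match between $g$ and $h$, query $O(\beta^{-2}\log(2K/\delta))$ random points on which they differ, and keep the one with fewer mistakes. They differ on weight at most $\mathrm{err}(g)+\mathrm{err}(h)$. By Hoeffding's inequality, the winner's error is at most $(1+\beta)/(1-\beta)$ times the smaller of the two errors.

Take $\beta$ to be a small constant multiple of $1/(\rho\log(2K))$. Over $\lceil\log_2K\rceil$ rounds, the good copy's error is multiplied by at most $1+1/(63\rho)$, which adds at most $\epsilon$. The powers of $\log K$ in the cost are absorbed by $\tilde O$, since $\log K=O(\log(\rho/\epsilon))$ whenever the first bound is the smaller one.

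*The second bound.* Run the copies in lockstep. Let $A^i$ be the current active set of copy $i$, and let $g_i$ be its labeling of $X\setminus A^i$. Put
$$\gamma=\frac{\epsilon}{2(S+1)},\qquad J=\Big\lceil\frac{8E}\gamma\Big\rceil=O(\rho S).$$
A *check* is a fresh, fully labeled uniform sample of size $\lceil6\gamma^{-1}\ln(K(S+1)(J+2)/\delta)\rceil$. Each stage $s=0,\dots,S$ proceeds as follows.

1. Take a check. Discard each copy $i$ for which $w(A^i)>W_s$, or for which the mistakes of $g_i$ have frequency at least $2E$.
2. Choose any surviving copy $j$, and set $G=A^j$.
3. Take a check. If, for some survivor $i$, the mistakes of $g_j$ in $A^i\setminus G$ have frequency at least $\gamma$, add $A^i$ to $G$ and repeat this step.
4. Draw $N_s$ points from $X$. Query those in $G$, and label the rest by $g_j$. Give this sample to all survivors.

Step 3 is similar in spirit to the isolation of high-error regions in Hanneke (2025).

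With probability at least $1-\delta$, all frequencies in the first $J+2$ checks of every stage are accurate at their thresholds. Then the mistakes of $g_j$ have weight below $4E$. Each addition in step 3 moves more than $\gamma/2$ of this weight into $G$, so there are at most $J$ additions. Thus $w(G)\le(J+1)W_s$.

The answers in step 4 come from the labeling $f_s$ that equals $f$ on $G$ and $g_j$ elsewhere. This labeling is fixed before the draws. Because step 3 has stopped, it differs from $f$ on weight less than $2\gamma$ within each survivor's active set. The total over all stages is at most $\epsilon$. By induction on $s$, Lemmas 3 and 4 show that the good copy is never discarded, and that it finishes with error at most $\mathrm{err}(\mathcal R)+63\epsilon\le E$.

Finally, choose the surviving output with the fewest mistakes on $O(E\epsilon^{-2}\log(2K/\delta))$ fresh points. By Bernstein's inequality this adds at most $\epsilon$ to the error. The checks and this last sample cost $\tilde O(\rho\log(2K)/\epsilon)$ labels. By Chernoff's bound, step 4 costs $O(JN_sW_s+L)=\tilde O(\rho\Lambda)$ labels per stage. ∎

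**Unknown parameters.** A learner given only a label budget can run one copy for each choice of powers of two $t\le 2n$ and $1/(2n)\le\epsilon\le\eta\le1$. It divides half the budget equally among the copies, and the other half equally among the tournament matches. This achieves the guarantee of Theorem 1 for all $t\le n$ and $\epsilon\ge1/n$, with $d$ replaced by the depth of the tree and an extra factor of $\mathrm{polylog}(n)$.

## 4. Lower Bounds

All the hard instances use complete trees, binary labels and shuffled rivals. Call a learner *competitive* if it has the following property. For every labeling and every rival $\mathcal R$ with budget $t$ and $\mathrm{err}(\mathcal R)\le\eta$, it reaches error $\mathrm{err}(\mathcal R)+\epsilon$ with probability at least $2/3$. The learner may know $t$, $\eta$ and $\epsilon$.

Throughout, $0\le\eta\le1$, $\epsilon\le1/C$ and $t\ge C\log(1/\epsilon)$, where $C$ is a large absolute constant.

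### 4.1. One Tree

**Theorem 3** *On every sufficiently deep complete tree, a competitive learner needs a budget of $\Omega(\Lambda/\log^2(t/\epsilon))$ queries.*

We need a labeling in which a rival can find its way despite the shuffling. Let $m\ge8$ be a power of two, and let $u\ge2$.

Fix a node $Z$ at depth $u$. The subtree that leaves the path to $Z$ at depth $j$ is labeled 0 if $j$ is odd and 1 if $j$ is even. Divide $Z$ into $m$ equal subtrees, called *blocks*. The two children of a block are its *tag* and its *yard*. One child of each yard is labeled 0, and the other is a *field*, whose labels are chosen later. The fields have total weight $F=2^{-u-2}$.

Divide each tag into $\ell=O(\log m)$ equal subtrees, called *cells*, each carrying a single label. One half of the tag is all 1s. The other half carries a nonzero pattern, and different tags have non-isomorphic patterns. There are enough patterns, because the number $a_j$ of non-isomorphic patterns on $2^j$ cells satisfies $a_1=3$ and $a_{j+1}\ge a_j^2/2$.

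**Lemma 5** *Whatever the labels in the fields, a shuffled rival can use $4u+4m\ell$ queries to label all points outside the yards correctly and to determine which yard is which.*

*Proof.* At a path node of depth at most $u-2$, query one point in each grandchild. The child off the path shows its known label twice, while the child on the path shows the opposite label at least once. So the rival reaches the parent of $Z$.

There it queries one point in each of the $4m\ell$ cell-sized nodes. The node $Z$ is the child that shows both labels. In each block, more than half of the tag's answers are 1, and at most half of the yard's are. The tag's pattern identifies the block. ∎

The next lemma is the usual cost of searching for needles.

**Lemma 6** *Suppose $X$ contains $s$ groups of $D\ge64$ slots, where the slots are disjoint sets of weight $\omega$. In each group one slot, the needle, is chosen uniformly and independently and labeled 1. The other slots are labeled 0, and all remaining labels are fixed. With probability above $2/3$, a learner making at most $sD/16$ queries has error greater than $s\omega/2$ and at least $\omega$.*

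*Proof.* In each group, let the learner's *guess* be a slot on which it outputs the most 1s. A wrong guess implies error at least $\omega$ in that group. Let the learner also query each of its $s$ guesses.

Fix a group, and condition on everything except the position of its needle. Until the needle is hit, the learner visits a fixed sequence of distinct slots in the group, say $N$ of them. It hits the needle with probability $N/D$, and it makes at least $N/2$ queries there in expectation.

Summing over groups, the expected number of needles hit is at most $2(sD/16+s)/D\le5s/32$. By Markov's inequality, with probability at least $11/16$, more than $s/2$ guesses are wrong. ∎

**Proof of Theorem 3.** We will always have $u\le\log_2(1/\epsilon)$, and the rival will spend $O(m\log(1/\epsilon))$ queries beyond those of Lemma 5. We can therefore take $m=\Theta(t/\log(t/\epsilon))$.

*The second term of (1).* Let $z$ be the largest power of two that is at most
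$$\min\Big\{m\max\Big(1,\frac\eta{2\epsilon}\Big),\ \frac1{\sqrt{32\epsilon}}\Big\}.$$
Then $z\ge8$ and $z=\Theta(\min\{m\rho,1/\sqrt\epsilon\})$. Divide each field into $z$ equal subtrees, which serve as slots. We show that more than $mz/16$ queries are needed.

Suppose $z\le m$. Take $u=2$, so that $\omega=1/(16mz)$. Form $s=m/z$ groups of $z$ fields, so that $D=z^2$. The rival knows which $s$ yards contain needles. It searches each with $2z$ queries and has error zero. By Lemma 6, a learner with $mz/16$ queries has error above $1/(32z^2)\ge\epsilon$ with probability above $2/3$.

Suppose $z>m$. Then $z\le m\eta/(2\epsilon)$. Choose $u$ so that $\omega$ is the largest power of two at most $\min\{\eta,1/(16mz)\}$, and put all $mz$ slots in one group. The rival probes $2m$ of the $2z$ slot-sized nodes in the correct yard, chosen at random. Its expected error is $\omega(1-m/z)\le\eta$. By Lemma 6, a learner with $mz/16$ queries has error at least $\omega$ with probability above $2/3$. The gap is
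$$\frac{\omega m}z>\min\Big\{\frac{\eta m}{2z},\frac1{32z^2}\Big\}\ge\epsilon.$$

*The first term of (1).* We may assume $\eta\ge2^{14}\epsilon$, since otherwise this term is $O(t)$. We adapt the biased-coin argument of Kääriäinen (2006) and Beygelzimer et al. (2009).

Let $F$ be the largest power of two at most $\min\{\eta,1/16\}$, and put $\beta=64\epsilon/F\le1/8$. Give each field an independent uniform bit. Label each of its points with that bit with probability $1/2+\beta$, independently. Below, $o(1)$ refers to increasing the depth of the tree.

The rival is designed knowing the bits. In each yard it queries $O(\log(1/\epsilon))$ random points from each half. With probability at least $1-\epsilon$ it sees a 1, which locates the field, and it labels the field with its bit. Otherwise it labels the yard 0. With probability $1-o(1)$ over the labeling, its expected error is at most $(1/2-\beta)F+\epsilon F+o(1)\le\eta$.

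Consider a competitive learner with budget $b\le m/\beta^2$. Let $y$ be the weight of the field points on which its output differs from the field's bit. Given the bits and the run, the unqueried labels are independent. So with probability $1-o(1)$, its error is at least $(1/2-\beta)F+2\beta y-o(1)$. Success therefore forces $y\le F/64+o(1)$. Taking the majority output in each field then recovers all but $m/16$ of the bits, with probability at least $1/2$.

Each answer carries at most $4\beta^2$ bits of information about the $m$ hidden bits. A Hamming ball of radius $m/16$ has probability at most $2^{-m/2}$. Fano's inequality gives
$$\frac12\le\frac{4\beta^2b+1}{m/2}.$$
Hence $b\ge m/(32\beta^2)=\Omega(m\rho^2)$. ∎

### 4.2. Many Trees

**Theorem 4** *Let $\eta\le\epsilon$. For every $K$, there are $K$ complete trees on a common data set such that a learner competitive with the rivals on all of them needs*
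$$\Omega\Big(\min\Big\{K\Lambda,\ \Lambda+\frac{\log(2K)}\epsilon\Big\}\Big/\log^3\frac t\epsilon\Big)\ \text{ queries.}$$

*Proof.* Trees may be repeated, so Theorem 3 applies. Since $\Lambda=O(t^2)$, it remains to prove the bound $\min\{Kt^2,\log(2K)/\epsilon\}$, up to the stated factor. Keep $m$ as above, and let $D_0$ be the largest power of two at most $1/(32\epsilon)$.

Suppose $K\ge D_0$. Let $s$ be the largest power of two with $D_0^s\le K$. Take $s$ groups of $D_0$ slots, with total weight $1/16$. Fix the other labels so that exactly half of $X$ is labeled 1. For each placement of the needles, include a tree whose top split separates the two labels. On that tree, a rival reaches error zero with one query. Here $s\omega/2=1/(32D_0)\ge\epsilon$, so Lemma 6 gives the bound
$$\frac{sD_0}{16}=\Omega\Big(\frac{\log K}{\epsilon\log(1/\epsilon)}\Big).$$

Suppose $K<D_0$. Then $\log(2K)=O(\log(1/\epsilon))$, so it suffices to prove $\Omega(\min\{Km^2,D_0\})$. If $m^2\ge D_0$, this follows from the bound $mz/16$ in the proof of Theorem 3.

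Otherwise let $D$ be the largest power of two at most $\min\{Km^2,D_0\}$. Take one group of $D$ slots, each of weight $\omega=1/(16D)>\epsilon$. Build the tree of Section 4.1 with $F=m^2\omega$ and $m$ slots in each field. Place the remaining slots in the depth-one node labeled 0.

By permuting the slots, we obtain $D/m^2\le K$ trees such that every slot lies in a field of one of them. Wherever the needle is, a rival on the corresponding tree finds it with $2m$ queries beyond those of Lemma 5, and has error zero. Lemma 6 gives the bound $D/16$. ∎

Thus the label complexity for one complete tree is determined for all $\eta$, and for several trees it is determined when $\eta\le\epsilon$. We do not know whether the factor $\rho$ in Theorem 2 is needed when $\eta$ is much larger than $\epsilon$.
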